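# Fully Dynamic Metric Bipartite Matching at the Cost of a Distance Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed cost matrix can answer a single distance query within a factor $O(k)$ using $n^{1+1/k}$ space. We show that, up to constants in the exponent, the same trade-off holds for maintaining an entire minimum-cost bipartite matching under insertions and deletions.

Fix any $\delta>0$ and any $n$-point metric. After $\widetilde O(n^2)$ expected preprocessing, our data structure maintains an explicit matching between two changing multisets of $O(n)$ points of the metric. It uses $\widetilde O(n^{1+\delta})$ space and $\widetilde O(n^{\delta})$ worst-case time per update. Against an oblivious adversary, the expected cost of the matching, and of a reported estimate of that cost, is $O(1/\delta)$ times the optimum. Here $\widetilde O$ hides factors polylogarithmic in $n$ and the aspect ratio. Earlier constant-factor dynamic algorithms with sublinear update time were restricted to low-dimensional Euclidean space. For arbitrary metrics, the best earlier bound was near-linear amortized time for insertions into one side.

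We also give two lower bounds. The ratio $O(1/\delta)$ is asymptotically optimal for any structure of this size that reports the cost without further access to the metric. Moreover, any constant ratio requires polynomially many changes to the matching per update, even on a line.

## 1 Introduction

Optimal transport (OT) compares two distributions by the cheapest way of moving one onto the other. Let $A$ and $B$ be multisets of points in a metric space $(X,d)$. We call their elements *red* and *blue items*. A matching between them is *maximum* if it has $\min(|A|,|B|)$ edges, and we write

$$\mathrm{OPT}=\min_{M\text{ maximum}}c(M),\qquad c(M)=\sum_{(a,b)\in M}d(a,b).$$

When $|A|=|B|$, the value $\mathrm{OPT}/|A|$ is the 1-Wasserstein distance between the two empirical distributions. When $|A|<|B|$, it describes the assignment of requests to servers. In both settings the items change over time. The **update time** of an algorithm is the time it needs to repair its matching after one insertion or deletion. Its **recourse** is the number of edges that change.

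An exact matching can be repaired by a Hungarian search in quadratic time, and Xu and Ding [15] give a simplex-based dynamic method. For approximate matching in arbitrary metrics, Seth et al. [11] consider a fixed server set with arriving requests. They obtain an $O(\delta^{-\log_3 2})$-approximation in $\widetilde O(n^{1+\delta})$ amortized time. Our starting point [1] compresses the cost matrix in the style of Thorup and Zwick [14]. It obtains a $(15+\varepsilon)$-approximation in $\widetilde O(n)$ expected amortized time and $O(n^{3/2})$ expected space. Neither result supports deletions. Both also spend at least linear time per request, although the compressed matrix stores only about $\sqrt n$ distances per point.

Faster updates are known at the price of a logarithmic ratio or a restricted metric. Random tree embeddings [5] give an expected $O(\log n)$-approximation with polylogarithmic updates; see Gupta, Krishnaswamy and Sandeep [8] for the fully dynamic recourse bound. Goranci et al. [6] give an $O(1/\delta)$-approximation with $O(n^\delta)$ update time in Euclidean space of constant dimension. For high-dimensional Euclidean space, the dynamic tree embeddings of [7] still lose a factor $\log n$. This leaves open whether a general metric admits a constant ratio with sublinear update time.

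We answer this question with three contributions. Throughout, $|X|=n\ge2$, nonzero distances lie in $[1,\Delta]$, and at most $N$ items are present at a time. Logarithms are base 2, and $\widetilde O$ hides powers of $\log(nN\Delta)$. Arithmetic operations and distance evaluations take constant time.

**Contribution 1: Hierarchical Compression.** We combine a hierarchy of clusters with a compressed cost matrix so that their two losses add rather than multiply.

**Theorem 1 (Hierarchical Compression).** *Let $k$ be an integer with $1\le k\le\sqrt{\log n}$. In $\widetilde O(n^2)$ expected time one can construct a representation of size $\widetilde O(n^{1+1/k})$. It consists of a random hierarchy of clusters $C\subseteq X$, radii $\rho(C)$, and a proxy cost $\sigma$ between non-root clusters of the same level, such that:*

1. *$\operatorname{diam}(C)\le16\rho(C)$, and the radii of a cluster and its parent are within a factor $n^{O(1/k)}$.*
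2. *For all $u,v\in X$, the radii of the clusters containing exactly one of $u,v$ have expected sum $O(k)\,d(u,v)$.*
3. *For all $u\in C$ and $v\in C'$,*
$$d(u,v)\le\sigma(C,C')\le O(\rho(C)+\rho(C'))+O(k)\,d(u,v).$$

**Contribution 2: Fully Dynamic Matching.** This is our main result.

**Theorem 2 (Fully Dynamic Metric Bipartite Matching).** *Let $k$ be an integer with $1\le k\le\sqrt{\log n}$. After $\widetilde O(n^2)$ expected preprocessing, and with no further access to $d$, a randomized data structure supports insertions and deletions of red and blue items at points of $X$. It uses $\widetilde O((n+N)\,n^{O(1/k)})$ space and $\widetilde O(n^{O(1/k)})$ worst-case time per update. It explicitly maintains a maximum matching $M$ and a number $Z\ge c(M)$. For every update sequence chosen independently of its random choices, after each update,*

$$\mathbb E[Z]\le O(k)\cdot\mathrm{OPT}.$$

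Taking $k=\Theta(1/\delta)$ gives the bounds in the abstract. The two sides need not have equal sizes.

The setting of [1, 11] also allows requests outside the preprocessed server set. The reduction of [1] applies to our structure as well. Take $X$ to be the fixed servers, allow at most $n$ requests at a time, and move each request to its nearest server. The total movement is at most $\mathrm{OPT}$, so a ratio $\alpha$ becomes at most $2\alpha+1$. Each insertion then also costs one nearest-server query.

**Contribution 3: Lower Bounds.** Polynomial overhead is necessary for a constant ratio, in space and in update time.

**Theorem 3 (Lower Bounds).**

1. *Let $1\le\alpha\le n/4$. Suppose a data structure stores $s$ bits for every $n$-point metric with $\Delta\le n$. Suppose that, without further access to the metric, it reports $Z\ge\mathrm{OPT}$ with $\mathbb E[Z]\le\alpha\,\mathrm{OPT}$. Then $s=\Omega(n^{1+1/(2\alpha+2)})$.*
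2. *Suppose an algorithm maintains a maximum matching of at most $n$ items on $n$ equally spaced points of a line, with expected amortized recourse $r\ge1$. Then its expected approximation ratio against an oblivious adversary is*
$$\Omega\left(\sqrt{\log n/\log(r\log n)}\right).$$

Part 1 is the classical girth argument for distance oracles [14]. It shows that the ratio in Theorem 2 is asymptotically optimal for its space when $N=O(n)$. Part 2 holds with unlimited time and space. It contrasts with the insertion-only problem on the line, where ratio $1+\varepsilon$ is possible with logarithmic amortized recourse [2].

**Techniques:** As in [6], we use a hierarchy whose scales are far apart and solve a small transport problem in each cluster. Three obstacles arise in a general metric.

First, a random partition can cut an edge $\Theta(\log n)$ times more often than its length would suggest. The analysis of [4, 5] charges this loss to the growth of ball volumes, which totals $O(\log n)$ over all scales. We use only a randomly shifted $\Theta(k/\log n)$ fraction of the scales, which reduces the expected loss to $O(k)$.

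Second, the problem inside a cluster must use compressed costs. Applying stretch $O(k)$ to distances that have already lost a factor $O(k)$ would give $O(k^2)$. We therefore cut only at scales where volume grows slowly. At those scales, distances between neighboring clusters can be stored with constant stretch.

Third, compressed costs violate the triangle inequality. A chain of neighboring balanced clusters can hide a long path on which the full stretch would be paid again. We place auxiliary *relays* in clusters whose internal matching is expensive. We then compare with a matching that is optimal for a slightly concave cost. Between two relays, a path of that matching behaves like a single edge.

The local problems are solved by the auction algorithm [3], using the landmark heaps of [1]. They are rebuilt periodically, following Gupta and Peng [9]. New solutions are installed gradually, an idea studied in [13].

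## 2 Compressed Cost Representation

Set

$$m=\lceil(\log n)/k\rceil,\qquad K=2^m,\qquad \Gamma=K^7.$$

Then $k\le m$ and $n^{1/k}\le K\le2n^{1/k}$. Let $V(x,r)$ be the number of points of $X$ within distance $r$ of $x$.

**Good scales.** For an integer $j$, call $x$ *$j$-good* if

$$V(x,2^{j+7})\le K\cdot V(x,2^j),$$

and *$j$-bad* otherwise. Let $G_j$ be the set of $j$-good points. The sum $\sum_j\log\big(V(x,2^{j+7})/V(x,2^j)\big)$ is at most $7\log n$, and each bad scale contributes more than $m$. Hence

$$\text{each point is bad at no more than }7k\text{ scales}.\tag{1}$$

**Construction.** Choose $s_0$ uniformly from $\{-7m-4,\dots,-5\}$. Put $s_i=s_0+7mi$ and $R_i=2^{s_i}$, so that $R_{i+1}=\Gamma R_i$. Let $L$ be the first index with $R_L\ge\Delta$.

For each scale $j$ with $s_{-1}\le j\le s_L$, write $r=2^j$ and make two independent choices.

- Choose $\theta_j$ uniformly from $[r,2r]$, and let $Y_j=\{x:d(x,G_j)\le\theta_j\}$. This set is empty if $G_j$ is empty.
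- Choose a uniformly random order of $X$ and a uniform radius in $[4r,8r]$. Let $\pi_j(x)$ be the first point in this order within that radius of $x$. This is the partition of Calinescu, Karloff and Rabani [4].

For $0\le i<L$, let $j_i(x)$ be the largest $j\le s_i$ with $x\in Y_j$. Since $G_j\subseteq Y_j$, (1) gives $j_i(x)\ge s_i-7k\ge s_{i-1}$. The *level-$i$ label* of $x$ is the pair $(j,\pi_j(x))$ for $j=j_i(x)$.

Two points belong to the same *level-$i$ cluster* if their labels agree at all levels $i,\dots,L-1$. Such a cluster $C$ has radius $\rho(C)=2^{j_i(x)}$, for any $x\in C$. Level $L$ has one cluster, $X$, with radius $R_L$. Clusters on different levels are regarded as distinct even if they are equal as sets.

Every level-$i$ cluster satisfies

$$R_{i-1}\le\rho(C)\le R_i,\qquad\operatorname{diam}(C)\le16\rho(C).\tag{2}$$

Since $16R_0<1$, the level-0 clusters, or *leaves*, are single points.

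**Separation cost.** Let $\kappa_i(u,v)$ be the sum of the radii of the level-$i$ clusters of $u$ and $v$ if these clusters differ, and zero otherwise. Put $\kappa(u,v)=\sum_i\kappa_i(u,v)$. For a matching $M$, let $\kappa(M)$ be the sum over its edges. The following lemma is proved in Appendix A.

**Lemma 1.** *For all $u,v\in X$, $\mathbb E[\kappa(u,v)]=O(k)\,d(u,v)$.*

**Size of the representation.** Each point $x$ stores its distances to a set $H(x)$ of *hubs*, which has two parts.

The first part comes from Thorup and Zwick [14]. In $\widetilde O(n^2)$ expected time, their construction gives each point a set of $O(kn^{1/k}\log n)$ points, consisting of its bunch and pivots. Any two points $x,x'$ have a common member $z$ with

$$d(x,z)+d(z,x')\le(2k-1)\,d(x,x').$$

The size bound holds with high probability, and we resample until it does.

For the second part, let $P_j$ be a maximal subset of $G_j$ with pairwise distances greater than $2\cdot2^j$. For every scale $j$ in use, add to $H(x)$ all $z\in P_j$ with $d(x,z)\le37\cdot2^j$.

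Each scale adds at most $K$ hubs. To see this, put $r=2^j$. The radius-$r$ balls around the added hubs are disjoint and lie within distance $38r$ of $x$. Each added hub $z$ is good, so

$$V(z,r)\ge V(z,128r)/K\ge V(x,38r)/K.$$

Thus $|H(x)|=\widetilde O(K)$.

**Proxy cost.** Fix a representative $x_C$ in each cluster. For two clusters on the same level $i<L$, define

$$\sigma(C,C')=16\rho(C)+16\rho(C')+\min_{z\in H(x_C)\cap H(x_{C'})}\big(d(x_C,z)+d(z,x_{C'})\big).$$

**Lemma 2.** *For all $u\in C$ and $v\in C'$,*

$$d(u,v)\le\sigma(C,C')\le73\big(\rho(C)+\rho(C')\big)+66k\,d(u,v).$$

*Proof.* The first inequality follows from (2). For the second, assume $r=\rho(C)\ge\rho(C')$, and write $r=2^j$.

Suppose $d(u,v)\le r$. Then $d(x_C,x_{C'})\le33r$. Since $x_C\in Y_j$, some $z\in P_j$ is within $4r$ of $x_C$. It is within $37r$ of $x_{C'}$, so it is a common hub. Hence $\sigma(C,C')\le32r+41r$.

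Otherwise $d(x_C,x_{C'})\le33\,d(u,v)$. The Thorup–Zwick hubs then give $\sigma(C,C')\le\big(32+33(2k-1)\big)d(u,v)$. ∎

**Construction Algorithm.** At each scale, the sets $G_j,Y_j,P_j$, the map $\pi_j$, and the hubs are found by $O(n^2)$ distance evaluations and comparisons. There are $\widetilde O(1)$ scales. Together with (2) and Lemmas 1 and 2, this proves Theorem 1.

## 3 Reduction to Local Matching Problems

We associate a local matching problem with each non-leaf cluster, and show that their optimal costs have expected sum $O(k)\,\mathrm{OPT}$. The items are fixed throughout this section. Set

$$\Lambda=2\log(4N\Delta),\qquad\tau_i=\frac{R_{i-1}}{3k\Lambda},\qquad\Xi=\lceil k\Lambda L\rceil\,\Gamma^4.$$

### 3.1 The Local Problems

Let $Q$ be a cluster on level $i+1$, and put $D_Q=16\rho(Q)$. Its local problem is a matching problem on two kinds of *tokens*, each located at a child of $Q$.

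**Slots.** If a child $C$ contains $h$ more items of one color than of the other, it contributes $h$ *slots* of that color. Let $p(Q)$ be the smaller of the numbers of red and blue slots in the problem of $Q$.

**Relays.** For a cluster $C$, define

$$W(C)=\sum_{Q'}D_{Q'}\,p(Q'),$$

where $Q'$ ranges over the non-leaf clusters in the subtree rooted at $C$. A child $C$ of $Q$ contributes $\lfloor W(C)/\tau_i\rfloor$ *relays*. A relay consists of one red token and one blue token, called twins.

**Costs.** Tokens at the same child have cost $0$. Tokens at different children $C,C'$ have cost $\min\{\sigma(C,C'),D_Q\}$. Let $y(Q)$ be the size of a maximum matching of the tokens, which is $p(Q)$ plus the number of relays. Let $\mathrm{OPT}_Q$ be the minimum cost of such a matching.

**Removing relays.** For children $C,C'$, let $\bar d(C,C')$ be the largest distance between a point of $C$ and a point of $C'$. This function satisfies the triangle inequality. For $C\ne C'$ it is at most the local cost. We extend $\bar d$ to slots through their locations, and to matchings by summation.

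Every maximum token matching of cost $S$ yields a maximum matching $F'$ of the slots with

$$\bar d(F')\le S.\tag{3}$$

Start from each slot of the scarcer color and follow its matching edge. On reaching a relay, continue from the twin. These walks are disjoint and end at slots of the other color. The two ends of a walk lie at different children, so the triangle inequality gives (3). The conversion takes $O(y(Q))$ time.

### 3.2 The Cost of the Local Problems

**A concave comparison matching.** Define $g(x)=x(\Lambda-\log x)$, with $g(0)=0$. This function is increasing and concave on $[0,N\Delta]$. For $x\in\{0\}\cup[1,N\Delta]$, it satisfies $\Lambda x/2\le g(x)\le\Lambda x$.

Let $M^*$ be a maximum matching minimizing $\sum_{(a,b)\in M^*}g(d(a,b))$, with ties broken by a fixed rule. Then

$$c(M^*)\le2\,\mathrm{OPT},$$

and $M^*$ does not depend on the hierarchy. It is used only in the analysis.

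**Lemma 3.** *Let $(a_1,b_1),\dots,(a_t,b_t)$ be distinct edges of $M^*$, the longest of which has length $\ell_{\max}$. Put $w=\sum_{j<t}d(b_j,a_{j+1})$. Then*

$$d(a_1,b_t)\le\ell_{\max}+3\Lambda w.$$

*Proof.* Write $\ell_j=d(a_j,b_j)$ and $\ell=\sum_j\ell_j$. The edges $(a_{j+1},b_j)$ for $j<t$, together with $(a_1,b_t)$, match the same items. Optimality of $M^*$ and subadditivity of $g$ give

$$\sum_jg(\ell_j)\le g(\ell+w)+\Lambda w\le g(\ell)+2\Lambda w.$$

Apart from one longest edge, every edge has $\ell_j\le\ell/2$. Therefore

$$\sum_jg(\ell_j)-g(\ell)=\sum_{j:\ell_j>0}\ell_j\log(\ell/\ell_j)\ge\ell-\ell_{\max}.$$

It follows that $d(a_1,b_t)\le\ell+w\le\ell_{\max}+(2\Lambda+1)w$. ∎

In the next two proofs we assume $|A|\le|B|$, so that $M^*$ matches every red item. The other case is symmetric.

**Lemma 4.** *For every outcome of the random choices,*

$$\sum_Q\mathrm{OPT}_Q=O\big(\kappa(M^*)+k\,c(M^*)\big).$$

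*Proof.* Build an auxiliary matching from the leaves upward, matching as many remaining items as possible in each cluster. It forms $p(Q')$ pairs at each non-leaf cluster $Q'$. Pairs formed in leaves have length zero. Hence its edges inside any cluster $C$ have total length at most $W(C)$.

Fix $Q$ on level $i+1$. Let $M_0$ consist of the auxiliary edges that lie inside children of $Q$. Identify the items of $Q$ that are unmatched in $M_0$ with the slots.

*Paths.* From each red slot, follow edges of $M^*$ and $M_0$ alternately. Stop on reaching a blue slot or leaving $Q$. These paths are vertex-disjoint. Let $z_Q$ be the number of edges of $M^*$ whose red endpoint is in $Q$ and whose blue endpoint is not. At most $z_Q$ paths leave $Q$, and we discard them.

On a remaining path, call an edge *crossing* if it joins different children. All crossing edges belong to $M^*$. Each path has at least one, because all slots of a child have the same color. The crossing edges divide the path into *visits* to children.

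*Assigning relays.* Call a visit *heavy* if it is neither first nor last and its $M_0$-edges have total length at least $\tau_i$. Over all paths, a child $C$ has at most $\lfloor W(C)/\tau_i\rfloor$ heavy visits. We can therefore assign a different relay to each of them.

The first visit, the heavy visits, and the last visit of a path are its *stops*. The first and last stops use the slots at the ends of the path. Match the red token of each stop to the blue token of the next stop. Match each unused relay token to its twin.

*Cost between consecutive stops.* Suppose two consecutive stops are at children $C$ and $C'$. The subpath between them begins with a crossing edge at some $u\in C$ and ends with a crossing edge at some $v\in C'$. Let it contain $q$ crossing edges. Its $q-1$ intermediate visits are not heavy, so its $M_0$-edges have total length at most $q\tau_i$. Lemma 3 gives

$$k\,d(u,v)\le k\,\ell_{\max}+qR_{i-1},$$

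where $\ell_{\max}$ is the length of the longest $M^*$-edge on the subpath.

Call an edge of $M^*$ *$i$-long* if its length lies in $(R_{i-1}/k,\,16R_{i+1}]$. Every edge inside $Q$ has length at most $16R_{i+1}$. Thus either the longest edge is $i$-long, or $k\,\ell_{\max}\le R_{i-1}$.

Each crossing edge $e$ has $\kappa_i(e)\ge2R_{i-1}$. The values of $\kappa_i$ on the first and last crossing edges are at least $\rho(C)$ and $\rho(C')$, respectively. By Lemma 2, the cost of matching the two stops is at most

$$O(1)\sum_{e\text{ crossing}}\kappa_i(e)\;+\;66k\sum_{e\ i\text{-long}}d(e),\tag{4}$$

where both sums range over this subpath.

*Completing the matching.* At most $z_Q$ red tokens remain unmatched. Extend the token matching arbitrarily to a maximum one, at additional cost at most $z_QD_Q$. Each edge $e$ counted by $z_Q$ has $\kappa_{i+1}(e)\ge D_Q/16$.

Finally, sum over all $Q$. On each level, an edge of $M^*$ lies on at most one subpath and contributes to at most one $z_Q$. Since $16k\le\Gamma$, an edge is $i$-long for at most three values of $i$. The lemma follows from (4). ∎

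The next lemma shows that we can afford an additive error of $O(D_Q/\Xi)$ for each pair of tokens.

**Lemma 5.** $\displaystyle\sum_QD_Q\,y(Q)=O(\Xi)\,\kappa(M^*)$.

*Proof.* Let $C$ be a level-$i$ child of $Q$. The number of red slots of $C$ is at most the number of $M^*$-edges from a red item in $C$ to a blue item outside $C$. Each such edge $e$ has

$$\kappa_i(e)\ge R_{i-1}\ge D_Q/(16\Gamma^2).$$

Consequently,

$$W(X)=\sum_QD_Q\,p(Q)\le16\Gamma^2\kappa(M^*).$$

The relays of $C$ contribute at most $D_QW(C)/\tau_i\le48k\Lambda\Gamma^2W(C)$ to the sum in the lemma. On each of the $L$ levels below the root, the values $W(C)$ sum to at most $W(X)$. The total is therefore at most $(1+48k\Lambda L\Gamma^2)\,W(X)$. ∎

## 4 Fully Dynamic Minimum-Cost Matching

We first solve one local problem, then maintain its solution, and finally assemble the matching of the items. Fix a non-leaf cluster $Q$, and write $D=D_Q$ and $\zeta=D/\Xi$.

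**Hub heaps.** A token at child $C$ is connected to the following hubs:

- each $z\in H(x_C)$, at distance $d(x_C,z)+16\rho(C)$;
- a hub private to $C$, at distance $0$;
- a hub shared by all children of $Q$, at distance $D/2$.

The local cost of two tokens is exactly the length of their shortest connection through a common hub. Round every hub distance up to a multiple of $\zeta$, and let $\tilde c$ be the resulting cost. It exceeds the local cost by at most $2\zeta$.

Every token has a price $\psi$, which is normally zero. For each hub and color, keep a heap of the connected tokens, keyed by rounded hub distance plus price. Store the nonempty heaps in a balanced search tree. Inserting a token, deleting it, or changing its price takes $\widetilde O(K)$ time. So does finding, for a token $a$, a token $b$ of the other color minimizing $\tilde c(a,b)+\psi(b)$.

**Lemma 6.** *Given the heaps with all prices zero, a maximum token matching of cost $S\le\mathrm{OPT}_Q+3\zeta\,y(Q)$ can be computed in $\widetilde O((y(Q)+1)\,\Xi K)$ time. The prices are zero again afterwards.*

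*Proof.* The $y=y(Q)$ tokens of the scarcer color are the bidders. An unmatched bidder $a$ takes a token $b$ minimizing $\tilde c(a,b)+\psi(b)$. It displaces the previous owner, if any, and raises $\psi(b)$ by $\zeta$.

A token that has been taken remains matched, so unmatched tokens have price zero. While a bidder is unmatched, such a token is available at cost at most $D+2\zeta$. Hence no price exceeds $(\Xi+3)\zeta$. Only $y$ tokens are ever taken, so there are at most $y(\Xi+3)$ bids.

Prices only increase. At termination, each bidder is therefore within $\zeta$ of its best choice. Sum these inequalities against an optimal matching. Our matching contains every token of positive price, so its rounded cost is at most the rounded optimum plus $y\zeta$. Rounding adds at most $2y\zeta$. Finally, reset the $y$ prices that changed. ∎

This time does not depend on the number of tokens of the more abundant color, apart from logarithmic factors.

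**Events.** An *event* for $Q$ is the insertion or deletion of one slot or one relay. A newly inserted token always has a new identity. An event changes $y(Q)$ by at most $1$. It changes $\mathrm{OPT}_Q$ by at most $2D$, because a maximum matching can be repaired after one token change by adding at most one edge.

We maintain a maximum matching $F_Q$ of the current slots, using two operations.

- **Repair.** After a slot event, remove the edge at a deleted slot. If there are unmatched slots of both colors, match one arbitrary pair. This keeps $F_Q$ maximum and increases $\bar d(F_Q)$ by at most $D$.
- **Install $(a,b)$.** Do nothing if either slot has been deleted or the edge is already present. Otherwise remove the edges at $a$ and $b$, and add $(a,b)$. If both had partners, match those partners to each other. Since $F_Q$ was maximum, at least one had a partner, so its size is unchanged. By the triangle inequality, $\bar d(F_Q)$ increases by at most $2\bar d(a,b)$.

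**Phases.** The events for $Q$ are divided into phases. Let $y_0$ be the value of $y(Q)$ just after the first event of a phase. The phase consists of this event and the next $T=\lfloor y_0/\Xi\rfloor$ events. The local problem just after the first event is the phase's *snapshot*.

Each phase performs the following job.

1. Bring the heaps up to the snapshot by applying the queued events. Later events are queued for the next phase.
2. Apply Lemma 6 to obtain a token matching of cost $S$. Use (3) to convert it into a slot matching $F'$.
3. Install the edges of $F'$ one at a time.

The work is divided into $T+1$ portions, one after each event of the phase. Installations are not interrupted, and repairs are performed immediately. If $T=0$, the whole job runs at once.

We also maintain a number $Z_Q$, initially zero. It increases by $D$ at each event and by $2S$ when step 3 begins. At the end of the phase it is reset to $S+2TD$.

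**Lemma 7.** *After every event has been processed,*

$$\bar d(F_Q)\le Z_Q\le3\,\mathrm{OPT}_Q+O(\zeta\,y(Q)).$$

*Each event takes $\widetilde O(\Xi^2K)$ worst-case time, apart from updating the matching of the items.*

*Proof.* The increases in $Z_Q$ cover all repairs and installations. Within a phase, an installed edge remains until one of its endpoints is deleted. At the end of the phase, $F_Q$ therefore contains all but at most $T$ edges of $F'$. It has at most $|F'|+T$ edges in total. Hence $\bar d(F_Q)\le S+2TD$, which justifies the reset.

Let $y_0^-,T^-,S^-$ refer to the preceding phase, and take them to be zero in the first phase. Since $\Xi\ge8$,

$$y_0\ge y_0^--T^--1\ge\tfrac78y_0^--1.\tag{5}$$

If $T=0$, then $Z_Q=S$ and Lemma 6 gives the upper bound.

Suppose $T\ge1$, so that $y_0\ge\Xi$. By (5), $y_0^-\le2y_0$. Throughout the phase, $y(Q)\ge7y_0/8$. Both snapshots are at most $T^-+1+T\le4y_0/\Xi$ events old. Lemma 6 and the stability of $\mathrm{OPT}_Q$ under events now give

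$$S,\ S^-\le\mathrm{OPT}_Q+O(\zeta\,y(Q)).$$

Before the reset,

$$Z_Q\le S^-+2S+(2T^-+T+1)D,$$

and after it $Z_Q=S+2TD$. Both satisfy the claimed bound.

For the running time, (5) implies $T^-+1=O(T+1)$. The job thus takes $\widetilde O((y_0+1)\Xi K)$ time. Since $y_0+1\le\Xi(T+1)$, each portion takes $\widetilde O(\Xi^2K)$ time. ∎

**Assembling the matching.** Each leaf maintains a maximum matching of its items by repairs alone. Its unmatched items are linked bijectively to the slots it contributes to its parent. Similarly, for each non-leaf cluster $Q$ other than the root, the slots unmatched in $F_Q$ are linked bijectively to the slots that $Q$ contributes to its parent. Links preserve colors.

A slot event followed by a repair adds or removes exactly one unmatched slot. It therefore causes exactly one slot event in the parent, and the same holds for an item update at a leaf. An installation at most replaces one unmatched slot by another of the same color. This only redirects a link and causes no event in the parent.

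By following links downward, every slot represents an item in the child where it is located. Let $M$ consist of the pairs formed in the leaves and the pairs of items represented by edges of the matchings $F_Q$. The remaining items correspond to unmatched slots in the root's problem, and so all have one color. Thus $M$ is maximum. With $Z=\sum_QZ_Q$,

$$c(M)\le\sum_Q\bar d(F_Q)\le Z.$$

Each edge of $M$ corresponds to a chain of $O(L)$ links and one local pair. After an update, we follow the chains through the modified links and pairs and reset the mates of their end items. This maintains $M$ explicitly at an additional cost of $O(L)$ per modification.

**Approximation guarantee.** Fix a time in the update sequence. Lemmas 4, 5 and 7 show that, for every outcome of the random choices,

$$Z\le3\sum_Q\mathrm{OPT}_Q+\frac{O(1)}{\Xi}\sum_QD_Q\,y(Q)=O\big(\kappa(M^*)+k\,c(M^*)\big).$$

This bound involves only the current items, so the random timing of the phases plays no role. For an oblivious adversary, $M^*$ is independent of the hierarchy. Lemma 1 and $c(M^*)\le2\,\mathrm{OPT}$ give $\mathbb E[Z]=O(k)\,\mathrm{OPT}$.

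**Complexity.** An update affects only the clusters on one leaf-to-root path, which we process from the bottom up. Each of them receives one slot event, so its value $p$ changes by at most $1$.

For a level-$i$ cluster $C$ on the path, $W(C)$ therefore changes by at most $16\sum_{i'\le i}R_{i'}\le32R_i$. These changes are accumulated along the path. The number of relays of $C$ changes by $O(R_i/\tau_i)=\widetilde O(\Gamma)$. By Lemma 7, the worst-case update time is

$$\widetilde O(\Gamma\,\Xi^2K)=\widetilde O(K^{64})=\widetilde O(n^{64/k}).$$

Each level has at most $N$ slots. At most $N$ pairs are formed inside level-$i$ clusters, so their values $W(C)$ sum to at most $16NR_i$. Each level consequently has $\widetilde O(N\Gamma)$ relays. A cluster's snapshot and event queue have size within a constant factor of its current number of tokens, plus $O(1)$. Each token occupies $\widetilde O(K)$ heap entries. The total space is $\widetilde O(nK+N\Gamma K)$, which completes the proof of Theorem 2. ∎

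## 5 Lower Bounds

**Space.** Put $h=\lceil2\alpha\rceil+1$. There is an $n$-vertex graph $G$ with no cycle of length at most $h$ and with $\Omega(n^{1+1/h})$ edges; this standard fact underlies the lower bound in [14]. Keep each edge independently with probability $1/2$. Use the shortest-path metric of the resulting subgraph, truncated at $n$.

For an edge $uv$ of $G$, insert a red item at $u$ and a blue item at $v$. If the edge was kept, then $Z\le2\alpha$ with probability at least $1/2$, by Markov's inequality. If it was removed, then $Z\ge h>2\alpha$ always.

The stored string thus has $\Omega(1)$ bits of mutual information with each edge indicator. The indicators are independent, so $s=\Omega(|E(G)|)$. This proves Theorem 3(1).

**Recourse.** We superimpose independent oscillations at many scales and change the coarse ones most often. A related square-root cancellation appears in the lower bound of Peserico and Scquizzato [10] for irrevocable online matching.

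Let $\beta$ be the smallest power of 4 with $\sqrt\beta\ge16r\log n$. Let $h$ be the largest integer with $\nu=\beta^h\le n-1$. We will show that the ratio is at least $\sqrt h/4$. This suffices, since the theorem is trivial when $h=0$.

For $0\le j<h$, divide $[0,\nu]$ into $\beta^j$ intervals of length $\ell_j=\nu/\beta^j$. Each interval has a uniformly random sign. A positive interval has two red items at its midpoint and one blue item at each endpoint. A negative interval has the colors reversed. There are at most $n$ items in total.

The sequence has rounds $t=0,\dots,\nu-1$. In round $t$, for every $j$ such that $\beta^j$ divides $t$, resample all level-$j$ signs and replace the corresponding items. Round 0 only inserts items. There are at most $8h\nu$ updates. Let $M_t$ be the matching after round $t$, and choose $t$ uniformly.

On a line, the optimal cost is the integral over $x$ of the absolute difference between the numbers of red and blue items to the left of $x$. For almost every $x$, this difference is a sum of $h$ independent signs. Hence

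$$\mathbb E[\mathrm{OPT}]\le\nu\sqrt h.\tag{6}$$

On each level-$j$ interval, define $f_j(x)$ to be the interval's sign times the distance from $x$ to its nearer endpoint. The function $f_j$ is 1-Lipschitz and $|f_j|\le\ell_j/2$. It vanishes at the items of coarser levels and is affine on each finer interval. Only level $j$ therefore contributes to the difference between its sums over red and blue items, and

$$\sum_{(a,b)\in M_t}\big(f_j(a)-f_j(b)\big)=\nu.\tag{7}$$

Split the edges in (7) into three classes.

- An edge longer than $\ell_j\sqrt\beta$ contributes at most $\ell_j$. These edges contribute at most $c(M_t)/\sqrt\beta$ in total.
- An edge with length in $(\ell_j/\sqrt\beta,\ \ell_j\sqrt\beta]$ contributes at most its length. Let $c_j$ be the total length of these edges.
- Call the remaining edges *short*. Let $M^-$ be the matching just before the round in which level $j$ was last resampled. It is independent of the new signs, so its short edges contribute zero in expectation. The $\nu/\beta^j$ periods between resamplings together have expected recourse at most $8h\nu r$. Hence $\mathbb E|M_t\,\triangle\,M^-|\le8hr\beta^j$. The short edges of $M_t$ thus contribute at most $8hr\beta^j\ell_j/\sqrt\beta\le\nu/2$ in expectation.

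It follows that

$$\nu/2\le\mathbb E[c_j]+\mathbb E[c(M_t)]/\sqrt\beta.$$

The length ranges defining the $c_j$ are disjoint. Summing over $j$ and using $h\le\sqrt\beta$ gives $\mathbb E[c(M_t)]\ge h\nu/4$. Comparing with (6) proves Theorem 3(2). ∎

## 6 Limitations

The constants in Theorem 2, including the one in the exponent, are large, and we have not implemented the algorithm. In particular, the theorem does not improve the numerical ratio $15+\varepsilon$ of [1]. It assumes a ground metric known in advance, unit masses with multiplicities allowed, and an oblivious adversary. When space is unrestricted, we leave a gap between $\Omega(\sqrt k)$ and $O(k)$ for the best ratio at recourse $n^{1/k}$.

## A Omitted Proofs

**Proof of Lemma 1.** Cutting where volume grows slowly is the classical ball-growing principle [12]. We combine it with the growth-sensitive analysis of [5], which we include for completeness.

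Fix $u\ne v$ and write $\ell=d(u,v)$.

*One partition.* Let $r=2^j\ge\ell$, and put

$$\gamma_j=\log\frac{V(u,9r)}{V(u,3r)}.$$

We claim that

$$\Pr[\pi_j(u)\ne\pi_j(v)]\le\frac{\ell}{4r}\,\gamma_j.\tag{8}$$

List the points as $z_1,z_2,\dots$ in order of distance from $\{u,v\}$. The pair is separated only if the first point in the random order whose ball contains one of $u,v$ fails to contain the other.

For this point to be $z_t$, the radius must lie between $d(z_t,u)$ and $d(z_t,v)$. This has probability at most $\ell/(4r)$. Independently, $z_t$ must precede $z_1,\dots,z_{t-1}$, which has probability $1/t$. The distance from $z_t$ to $\{u,v\}$ must also lie in $(3r,8r]$, so $V(u,3r)<t\le V(u,9r)$. Summing over these $t$ proves (8).

We use two further bounds on $\gamma_j$. By telescoping,

$$\sum_j\gamma_j\le2\log n.\tag{9}$$

If $u\in Y_j$, some $j$-good point $x$ is within $2r$ of $u$. Then $V(u,9r)\le V(x,11r)\le K\,V(x,r)\le K\,V(u,3r)$, so

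$$u\in Y_j\quad\Longrightarrow\quad\gamma_j\le m.\tag{10}$$

*The random shift.* Each integer belongs to $\{s_0,s_1,\dots\}$ with probability at most $1/(7m)$. Let $J$ be the number of levels $i\ge0$ for which $u$ is $s_i$-bad. By (1) and (9),

$$\mathbb E[J]\le k/m\le1,\qquad\mathbb E\Big[\sum_i\gamma_{s_i}\Big]\le k.\tag{11}$$

*The hierarchy.* Let $i^*$ be the highest level on which the labels of $u$ and $v$ differ. Let $\rho^*$ be the larger radius of their two clusters on that level. By (2),

$$\kappa(u,v)\le2\rho^*+2\sum_{i<i^*}R_i\le6\rho^*.$$

Outcomes with $\rho^*<\ell$ contribute at most $6\ell$ to the expectation. For the other outcomes, it suffices to bound the expected sum over levels $i$ of $2^j$, where $j=\max\{j_i(u),j_i(v)\}$. A level is counted only when $2^j\ge\ell$ and the two labels differ.

At such a level, $u\notin Y_{j'}$ for all $j<j'\le s_i$. Hence $u$ is bad at all those scales. There are two cases.

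**Case 1: exactly one of $u,v$ belongs to $Y_j$.** Then $u$ is also $j$-bad, since otherwise $\ell\le2^j$ would put both points in $Y_j$. So $u$ is bad at every scale in $[j,s_i]$. Given $s_0$, there are at most $7kJ$ possible pairs $(i,j)$, by (1). For each pair, $\theta_j$ separates $d(u,G_j)$ from $d(v,G_j)$ with probability at most $\ell/2^j$. By (11), this case contributes at most $7k\ell$.

**Case 2: both belong to $Y_j$, and $\pi_j(u)\ne\pi_j(v)$.** Condition on $s_0$ and all the thresholds $\theta_{j'}$. This determines $j$ at each level and leaves the maps $\pi_j$ with their original distributions. By (8), the level contributes at most $\ell\gamma_j/4$.

Either $j=s_i$, or $u$ is $s_i$-bad and (10) gives $\gamma_j\le m$. By (11), the total contribution of this case is at most

$$\frac\ell4\,\mathbb E\Big[\sum_i\gamma_{s_i}+mJ\Big]\le\frac{k\ell}2.$$

Altogether, $\mathbb E[\kappa(u,v)]\le6(1+7k+k/2)\,\ell=O(k)\,d(u,v)$. ∎
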